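# Sub-sampled Averages of Gaussian Diffusions Beyond the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary vector Ornstein-Uhlenbeck process is averaged over a sliding window of length $\varepsilon$, and $N$ averages are recorded with time step $\Delta$. We ask how fast the process may rotate if its frequencies are to be recovered from these data. For direct observations the limit is the Nyquist frequency $\pi/\Delta$, whatever $N$. We show that when $\varepsilon=\Delta$ or $\varepsilon\ge2\Delta$ the limit grows with $N$, and we determine it for each such ratio $\varepsilon/\Delta$, in every dimension $d\ge2$. It is of order $N^{1/4}/\Delta$ when the ratio is rational and of order $N^{1/2}/\Delta$ when the ratio is badly approximable. For other ratios its growth is governed by the irrationality exponent. For $d\ge3$ we also find the minimax speeds of convergence for the drift and diffusion matrices, as functions of $N$ and of the largest admissible frequency. In contrast, whenever $\varepsilon<\Delta$, two different diffusions can generate observations with the same law.

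## 1 Introduction

Reduced stochastic models are usually fitted to records which are smoother than the model trajectories. Azencott, Beri and Timofeyev [1] studied a prototype of this situation. A scalar Ornstein-Uhlenbeck (OU) process $X_t$ is seen only through the smoothed process

$$Y^\varepsilon_t=\frac1\varepsilon\int_{t-\varepsilon}^tX_s\,ds,$$

sub-sampled with step $\Delta$. They showed that, as $\Delta\to0$, the estimators designed for $X_t$ lose their bias precisely when $\Delta/\varepsilon\to\infty$. Non-Gaussian extensions are given in [2], and the scalar case $\varepsilon=\Delta$ is treated in [6].

A vector diffusion can also rotate, and a coarse time step then causes aliasing. Direct samples reveal the drift matrix $\Gamma$ through $e^{-\Delta\Gamma}$, which gives the frequencies only modulo $2\pi/\Delta$ [11,8]. The usual remedies are to confine the spectrum to a strip [13,16] or to impose linear restrictions on the drift [11,3]. For averaged data, conditions for local identification are given in [5], an efficiency gain in cointegrated systems is found in [4], and aggregated autoregressions are identified through non-Gaussian noise in [7].

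The scheme of [1] has two independent time scales, $\varepsilon$ and $\Delta$. This suggests a question which does not seem to have been considered: *what is the highest frequency that $N$ sub-sampled averages can resolve, and how does it depend on $\varepsilon/\Delta$?*

Throughout the paper we take $\Delta$ as the unit of time, so that $\varepsilon$ stands for the known ratio $\varepsilon/\Delta$. We keep the stationary covariance and the noise within fixed bounds, and otherwise require only $\|\Gamma\|\le\omega$. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and set

$$\psi(\omega)=\min_{k\ge1}\Big(\langle k\varepsilon\rangle+\frac{k}{\omega^2}\Big).\tag{1}$$

For $\varepsilon=1$ or $\varepsilon\ge2$, and large $\omega=\omega(N)$, we prove that the spectrum of $\Gamma$ has a uniformly consistent estimator if and only if

$$N\psi(\omega)^2\to\infty.$$

When $\omega=N^a$, this means $a<1/4$ for rational $\varepsilon$, and $a<1/2$ for $\varepsilon=1+\sqrt2$. No value of $\varepsilon>0$ reaches $a=1/2$. Repeated eigenvalues and Jordan blocks are allowed, as are frequencies that are aliases of one another.

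Removing aliases by means of a second time lag is a familiar idea [15,16]. Here there is only one grid, and we show that overlapping windows supply the second lag. They also supply $\Gamma^{-1}$, which accounts for the term $k/\omega^2$ in (1). The relevance of Diophantine approximation to rectangular windows was shown by Johnstone and Raimondo [10], in the deconvolution of a periodic signal.

Sections 2 and 3 describe the model and the observations. Section 4 treats identification, and Section 5 constructs the estimator. The main result is Theorem 1 in Section 6. Section 7 gives the speeds of convergence for the two parameter matrices.

## 2 Vector Ornstein-Uhlenbeck Process

Let $d\ge2$. A *model* is a pair $\theta=(\Gamma,Q)$ of real $d\times d$ matrices, where $Q$ is symmetric positive definite and the spectrum $\operatorname{sp}\Gamma$ lies in the open right half-plane. The stationary solution of

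$$dX_t=-\Gamma X_t\,dt+Q^{1/2}dW_t$$

has covariances $r(h)=E[X_{t+h}X_t^\top]$ given, for $h\ge0$, by

$$r(h)=e^{-h\Gamma}C,\qquad r(-h)=r(h)^\top,\qquad \Gamma C+C\Gamma^\top=Q.\tag{2}$$

**Definition 1** Fix $L\ge16$. For $\omega\ge1$, let $\mathcal M(\omega)$ be the compact set of models such that

$$L^{-1}I\le C\le LI,\qquad L^{-1}I\le Q\le LI,\qquad\|\Gamma\|\le\omega.$$

Here $\|\cdot\|$ is the operator norm. By (2), $\Gamma=(Q/2+\Omega)C^{-1}$ with $\Omega$ antisymmetric. Only $\omega$ limits the rotation $\Omega$.

The letter $c$ denotes constants $\ge1$ which depend only on $d,L,\varepsilon$ and may change from line to line. *Bounded* means bounded by such a constant, hence uniformly in $\omega$ and $N$. The thresholds $\eta_0,\tau_0,\omega_0$ below also depend only on $d,L,\varepsilon$.

**Proposition 1 (Bounds Uniform in the Rotation)** *Let $\theta\in\mathcal M(\omega)$. For $t\ge0$, and for $z\in\mathbb C$ at distance $\delta>0$ from $\operatorname{sp}\Gamma$,*

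$$\|e^{-t\Gamma}\|\le ce^{-t/c},\qquad\|e^{t\Gamma}\|\le ce^{ct},\tag{3}$$

$$\|(\Gamma-z)^{-1}\|\le c\max(\delta^{-1},\delta^{-d}).\tag{4}$$

*Proof.* It suffices to treat $\Gamma_0=C^{-1/2}\Gamma C^{1/2}$. By (2), $L^{-2}I\le\Gamma_0+\Gamma_0^\top\le L^2I$. Differentiating $|e^{\mp t\Gamma_0}x|^2$ gives (3).

For (4) we follow Henrici [9]. In a suitable orthonormal basis of $\mathbb C^d$, $\Gamma_0=\Lambda+\mathcal N$ with $\Lambda$ diagonal and $\mathcal N$ strictly upper triangular. Above the diagonal, the entries of $\mathcal N$ are those of $\Gamma_0+\Gamma_0^*$, so $\mathcal N$ is bounded. The bound follows from

$$(\Gamma_0-z)^{-1}=\sum_{j=0}^{d-1}\big(-(\Lambda-z)^{-1}\mathcal N\big)^j(\Lambda-z)^{-1}.\qquad\square$$

In planar examples we identify $a+ib$ with the matrix $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$. Transposition becomes conjugation, and the norm becomes the modulus. We extend a planar model to dimension $d$ by adding independent scalar coordinates with $\Gamma=1$, $Q=2$.

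## 3 Indirect Observation of the OU Process

We observe $U_n=Y^\varepsilon_n$ for $n=1,\dots,N$. This centered stationary Gaussian sequence is described by the matrices $K_n=\varepsilon^2E[U_nU_0^\top]$. Let $m=\lceil\varepsilon\rceil$ and

$$B=\Gamma^{-1},\quad F=e^{-\Gamma},\quad G=e^{-\varepsilon\Gamma},\quad P=B^2C,\quad S=BC+CB^\top=BQB^\top.$$

**Proposition 2 (Covariances)** *Put $P_+=GP$, $P_-=G^{-1}P$, and*

$$\begin{aligned}M&=P_++P_--2P,\\ D_n&=(F^{-n}P_+)^\top-F^nP_-+P-P^\top+(\varepsilon-n)S.\end{aligned}\tag{5}$$

*Then $K_n=F^nM$ for $n\ge\varepsilon$, and $K_n=F^nM+D_n$ for $0\le n\le\varepsilon$.*

The computation is in the Appendix. Note that $M=G^{-1}(I-G)^2P$ is invertible.

For an invertible matrix $R$, the process $RX_t$ corresponds to the model

$$R\theta=(R\Gamma R^{-1},RQR^\top).$$

This change conjugates $B,F,G$ by $R$, and acts on $P,S,K_n$ as it does on $Q$. Averaging attenuates fast rotations, so the $K_n$ may be badly conditioned. The choice $R=\Gamma$ repairs this.

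**Definition 2** A model is *balanced* if its drift satisfies (3) and (4), and $P,P^{-1},S,S^{-1}$ are bounded.

**Proposition 3 (Balanced Coordinates)** *If $\theta\in\mathcal M(\omega)$ and $R,R^{-1}$ are bounded, then $R\Gamma\theta$ is balanced. In a balanced model, $B$, $F^{\pm1}$, $G^{\pm1}$, $K_m^{-1}$ and $K_0^{-1}$ are bounded, and $\|K_n\|\le ce^{-|n|/c}$.*

*Proof.* Inequalities (3) bound $B=\int_0^\infty e^{-t\Gamma}dt$, $F^{\pm1}$, $G^{\pm1}$ and $(I-G)^{-1}=\sum_{j\ge0}G^j$. The model $\Gamma\theta$ has drift $\Gamma$, and (2) gives

$$\Gamma S\Gamma^\top=Q,\qquad\Gamma P\Gamma^\top=BQ-C,\qquad(\Gamma P\Gamma^\top)^{-1}=B^\top C^{-1}QC^{-1}-C^{-1}.\tag{6}$$

Hence $\Gamma\theta$ is balanced, and so is $R\Gamma\theta$.

The bounds on $K_n$ and $K_m^{-1}$ follow from Proposition 2. For a unit vector $x$ and $y=K_m^{-1}x$, the Cauchy-Schwarz inequality gives

$$1=(x^\top K_my)^2\le(x^\top K_0x)(y^\top K_0y).$$

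Thus $K_0\ge I/c$. $\square$

## 4 Identification from Sub-sampled Averages

We begin with windows that leave gaps between them.

**Proposition 4 (Aliasing for $\varepsilon<1$)** *For each $0<\varepsilon<1$, there are two models with different drifts for which $(U_n)_{n\in\mathbb Z}$ has the same law.*

*Proof.* Let $k=\lfloor1/\varepsilon\rfloor+1$ and $y=\pi k\varepsilon/2$, so that $\pi/2<y<\pi$. There is an $x>0$ with $x\tanh x=-y\tan y$. For $w=x+iy$ this says

$$\operatorname{Re}(\bar w\sinh w)=x\sinh x\cos y+y\cosh x\sin y=0,$$

so $(\sinh w/w)^2$ is real.

Consider the planar models with $C=I$ and drifts $\lambda=2w/\varepsilon$ and $\bar\lambda$. Their covariances $K_n$ are complex conjugates of each other. Now $K_0$ is symmetric, hence real. For $n\ge1$,

$$K_n=\varepsilon^2e^{-n\lambda}(\sinh w/w)^2$$

is real too, because $\operatorname{Im}\lambda=\pi k$. $\square$

When windows overlap, the terms $D_n$ carry additional information. The next two lemmas extract it.

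**Lemma 1** *Let $F$ be invertible with spectral radius less than 1, and let $\varepsilon\ge2$. Regard $P_+,P_-,P$ as arbitrary matrices and $S$ as an arbitrary symmetric matrix. Then the linear map*

$$\mathcal L_F:(P_+,P_-,P,S)\mapsto(M,D_0,D_1,D_2)$$

*defined by (5) is injective.*

*Proof.* Suppose $M=D_0=D_1=D_2=0$. The eigenvalues of $H=\frac12(I+F)(I-F)^{-1}$ have positive real parts, and

$$(I-F)^{-1}=H+\tfrac12I,\qquad(F^{-1}-I)^{-1}=H-\tfrac12I.$$

Put $Z=(I-F)^2P_-$. The equation $D_2-2D_1+D_0=0$ gives

$$P_-=(H+\tfrac12I)^2Z,\qquad P_+=(H-\tfrac12I)^2Z^\top.$$

The equation $D_1-D_0=0$ then reads $S=HZ+ZH^\top$. This Lyapunov equation has a unique solution, so $Z$ is symmetric. Finally, $D_0+D_0^\top=0$ gives

$$2\varepsilon S=(P_--P_+)+(P_--P_+)^\top=2HZ+2ZH^\top=2S.$$

Hence $S=0$, then $Z=0$ and $P_\pm=0$. From $M=0$ we get $P=0$. $\square$

**Lemma 2** *In every model, $B=(P+V)S^{-1}$, where*

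$$V=S^{1/2}\big(S^{-1/2}PS^{-1}P^\top S^{-1/2}\big)^{1/2}S^{1/2}.\tag{7}$$

*Proof.* Let $J=BC$ and $V=BCB^\top=BJ^\top=JB^\top$. Since $J+J^\top=S$, we have $BS=P+V$ and

$$J^\top S^{-1}J=J-JS^{-1}J=JS^{-1}J^\top.$$

Multiplying by $B$ on the left and by $B^\top$ on the right gives $VS^{-1}V=PS^{-1}P^\top$. The matrix $S^{-1/2}VS^{-1/2}$ is positive definite, so it is the square root appearing in (7). $\square$

**Proposition 5 (Stable Inversion)** *Let $\varepsilon=1$ or $\varepsilon\ge2$. Then $K_0,\dots,K_{m+1}$ determine the model. For two balanced models,*

$$\|F-F'\|+\|G-G'\|+\|B-B'\|+\|S-S'\|\le c\max_{0\le n\le m+1}\|K_n-K_n'\|.$$

*Proof.* We first recover $F=K_{m+1}K_m^{-1}$ and $M=F^{-m}K_m$, and then $D_n=K_n-F^nM$ for $0\le n\le\varepsilon$.

If $\varepsilon\ge2$, Lemma 1 yields $P_+,P,S$, and hence $G=P_+P^{-1}$. If $\varepsilon=1$, then $G=F$ and $P=F(I-F)^{-2}M$, and $D_0$ yields $S$. In both cases Lemma 2 gives $B$, and $Q=\Gamma S\Gamma^\top$.

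For balanced models each step is Lipschitz. The matrices being inverted have bounded inverses, and square roots are taken of matrices between $I/c$ and $cI$. For the step using Lemma 1, note that $F$ stays in a compact set of invertible matrices with spectral radius at most $e^{-1/c}$. The least singular value of $\mathcal L_F$ is therefore at least $1/c$. The quadruples $p,p'$ of the two models thus satisfy

$$\|p-p'\|\le c\|\mathcal L_Fp-\mathcal L_{F'}p'\|+c\|(\mathcal L_{F'}-\mathcal L_F)p'\|,$$

and the last term is at most $c\|F-F'\|$. $\square$

**Remark** The assumption $Q>0$ cannot simply be dropped. Let $d=3$ and let $\varepsilon$ be an integer. Take $\Gamma$ with eigenvalues $1,1\pm2\pi i$, and $Q=bb^\top$ with $b$ a cyclic vector. Then $C>0$, and we may choose coordinates with $C=I$. For the process $\Gamma X_t$, the matrices $F$ and $G$ are scalar, and (6) gives $S=bb^\top$ and $P=Bbb^\top-I$. The orthogonal reflection fixing $b$ and $Bb$ therefore preserves all the $K_n$. It does not commute with $\Gamma$, because $b$ lies in no invariant plane.

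## 5 Indirect Estimation of the OU Parameters

From now on $N\ge2m+2$. Define the empirical covariances and a contrast by

$$\hat K_n=\frac{\varepsilon^2}{N-n}\sum_{j=1}^{N-n}U_{j+n}U_j^\top,\qquad\eta(\theta)=\max_{0\le n\le m+1}\big\|\Gamma\big(\hat K_n-K_n(\theta)\big)\Gamma^\top\big\|.$$

Our estimator $\hat\theta=(\hat\Gamma,\hat Q)$ is a measurable minimizer of this contrast over $\mathcal M(\omega)$. We write $\eta$ for the contrast at the true model $\theta\in\mathcal M(\omega)$.

**Proposition 6 (Accuracy of the Fit)** *Let $\varepsilon=1$ or $\varepsilon\ge2$. For all $t>0$,*

$$\mathbb P(\eta>t)\le c\exp\big(-N\min(t,t^2)/c\big).\tag{8}$$

*There is an $\eta_0>0$ such that the following holds when $\eta\le\eta_0$. The matrix $R=\Gamma\hat\Gamma^{-1}$ and its inverse are bounded, the matrix $\Gamma_1=\Gamma\hat\Gamma\Gamma^{-1}$ satisfies (3) and (4), and*

$$\|e^{-\Gamma_1}-F\|+\|e^{-\varepsilon\Gamma_1}-G\|+\|\Gamma_1^{-1}-B\|+\|R\hat QR^\top-Q\|\le c\eta.\tag{9}$$

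*Proof.* By Proposition 3, the vector $(\varepsilon\Gamma U_j)_{j\le N}$ has a covariance matrix of bounded norm. Each entry of $\Gamma\hat K_n\Gamma^\top$ can therefore be written $\xi^\top A\xi$, where $\xi$ is standard Gaussian in $\mathbb R^{Nd}$ and $\|A\|\le c/N$. In particular $\|A\|_{HS}^2\le c/N$. The Hanson-Wright inequality [12],

$$\mathbb P\big(|\xi^\top A\xi-\operatorname{tr}A|>t\big)\le2\exp\Big(-\frac1c\min\Big(\frac{t^2}{\|A\|_{HS}^2},\frac t{\|A\|}\Big)\Big),$$

and a union bound give (8).

We have $\eta(\hat\theta)\le\eta$. If $\eta_0$ is small, Proposition 3 places both $\Gamma\hat K_0\Gamma^\top$ and $\hat\Gamma\hat K_0\hat\Gamma^\top$ between $I/c$ and $cI$. Since

$$\Gamma\hat K_0\Gamma^\top=R\,\big(\hat\Gamma\hat K_0\hat\Gamma^\top\big)\,R^\top,$$

the matrices $R^{\pm1}$ are bounded.

The models $\Gamma\theta$ and $\Gamma\hat\theta=R\hat\Gamma\hat\theta$ are thus balanced. Their drifts are $\Gamma$ and $\Gamma_1$, and their matrices $S$ are $Q$ and $R\hat QR^\top$. Up to lag $m+1$, their covariances differ by at most $(1+\|R\|^2)\eta$. Proposition 5 gives (9). $\square$

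The lower bounds rest on the following lemma.

**Lemma 3** *Suppose that $\varepsilon=1$ or that $\varepsilon>0$ is not an integer. There is a $\tau_0>0$ with the following property. If $\theta,\theta'\in\mathcal M(\omega)$ and*

$$\tau=\sum_{n\in\mathbb Z}\|\Gamma(K_n'-K_n)\Gamma^\top\|\le\tau_0,$$

*then every test between $\theta$ and $\theta'$ errs, under one of them, with probability at least $\frac14e^{-cN\tau^2}$.*

*Proof.* Under $\theta$, the process $\Gamma X_t$ has spectral density

$$\frac1{2\pi}(I+ixB)^{-1}Q\big((I+ixB)^{-1}\big)^*,$$

which is at least $I/c$ for $|x|\le3\pi$. Let $h(x)=4\sin^2(\varepsilon x/2)/x^2$. Keeping two terms of the aliasing sum, we see that the spectral density of $(\varepsilon\Gamma U_n)$ at $x\in[-\pi,\pi]$ is at least $(h(x)+h(x+2\pi))I/c$. By the assumption on $\varepsilon$, the continuous function $h(x)+h(x+2\pi)$ has no zero on $[-\pi,\pi]$.

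The covariance matrices $\Sigma,\Sigma'$ of $(\varepsilon\Gamma U_n)_{n\le N}$ under the two models therefore satisfy $\Sigma\ge I/c$ and $\|\Sigma'-\Sigma\|\le\tau$. The eigenvalues $x_j$ of $\Sigma^{-1}(\Sigma'-\Sigma)$ obey $|x_j|\le c\tau\le1/2$. The Kullback-Leibler divergence is then

$$\mathrm{KL}=\frac12\sum_{j=1}^{Nd}\big(x_j-\log(1+x_j)\big)\le cN\tau^2.$$

The larger error probability of any test is at least $\frac14e^{-\mathrm{KL}}$ [14, Theorem 2.2]. $\square$

For an integer $\varepsilon\ge2$, the observations are functions of $N+\varepsilon-1$ consecutive averages with window 1. Moreover $\psi(\omega)=\omega^{-2}$, as for $\varepsilon=1$. It therefore suffices to prove our lower bounds for the values of $\varepsilon$ covered by Lemma 3.

## 6 Resolution of Fast Rotations

Let $d_H$ be the Hausdorff distance between compact subsets of $\mathbb C$. By Dirichlet's theorem, for each $\omega\ge1$ some integer $1\le k\le\omega$ has $\langle k\varepsilon\rangle\le1/\omega$. Hence

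$$\omega^{-2}\le\psi(\omega)\le2/\omega.\tag{10}$$

The matrix $F$ locates the eigenvalues of $\Gamma$ modulo $2\pi i$, and we use $G$ and $B$ to select the branch. Comparing eigenvalues directly would be too crude, since a perturbation of size $\zeta$ can move them by $\zeta^{1/d}$. We work with approximate eigenvectors instead.

**Lemma 4** *Let $\Gamma$ and $\Gamma_1$ satisfy (3) and (4), with spectra in the disc $|z|\le\omega$, $\omega\ge1$. Suppose that*

$$\|e^{-\Gamma_1}-e^{-\Gamma}\|+\|e^{-\varepsilon\Gamma_1}-e^{-\varepsilon\Gamma}\|+\|\Gamma_1^{-1}-\Gamma^{-1}\|\le\zeta.$$

*There is a constant $c$ such that $\zeta\le\psi(\omega)/c$ implies $d_H(\operatorname{sp}\Gamma,\operatorname{sp}\Gamma_1)\le c\,\zeta^{1/d}$.*

*Proof.* Let $\Gamma_1v=\mu v$ with $|v|=1$. By (3), $1/c\le\operatorname{Re}\mu\le c$. The vectors

$$u_1=v-e^{-(\Gamma-\mu)}v,\qquad u_2=v-e^{-\varepsilon(\Gamma-\mu)}v,\qquad u_3=Bv-\mu^{-1}v$$

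therefore have norm at most $c\zeta$. For $k\in\mathbb Z$, set

$$\mu_k=\mu+2\pi ik,\qquad\Pi_k=\int_0^1e^{-t(\Gamma-\mu_k)}dt,\qquad v_k=\Pi_kv.$$

The matrices $\Pi_k$ are bounded and commute with $\Gamma$, and

$$(\Gamma-\mu_k)v_k=u_1.\tag{11}$$

The $v_k$ are the Fourier coefficients of $t\mapsto e^{-t(\Gamma-\mu)}v$ on $[0,1]$. Parseval's identity and (3) give $\sum_k|v_k|^2\ge1/c$.

Let $\delta_k$ be the distance from $\mu_k$ to $\operatorname{sp}\Gamma$. The points $\mu_k$ are $2\pi$ apart on a line. Hence at most $d$ indices have $\delta_k<1$, and the sum of $\delta_k^{-2}$ over the remaining indices is bounded. By (4) and (11), the remaining indices contribute at most $c\zeta^2$ to $\sum_k|v_k|^2$. Since $\psi(\omega)\le2$, the hypothesis lets us take $\zeta$ small. There is then an index $k$ with

$$\delta_k<1,\qquad|v_k|\ge1/c.$$

From (11) and the definitions of $u_2$ and $u_3$,

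$$\big(1-e^{2\pi ik\varepsilon}\big)v_k=\int_0^\varepsilon e^{-t(\Gamma-\mu_k)}u_1\,dt-e^{2\pi ik\varepsilon}\,\Pi_ku_2,$$

$$\big(\mu_k^{-1}-\mu^{-1}\big)v_k=\mu_k^{-1}Bu_1+\Pi_ku_3.$$

Both right-hand sides have norm at most $c\zeta$. On the left, $|1-e^{2\pi ik\varepsilon}|\ge4\langle k\varepsilon\rangle$. Also $|\mu|\le\omega$ and $|\mu_k|\le\omega+1$, so $|\mu_k^{-1}-\mu^{-1}|\ge|k|/\omega^2$. We obtain

$$\langle k\varepsilon\rangle+|k|/\omega^2\le c\zeta.$$

If $\zeta/\psi(\omega)$ is small enough, this forces $k=0$. Then (11) gives $|(\Gamma-\mu)v_0|\le c\zeta|v_0|$, and (4) gives $\delta_0^d\le c\zeta$. Exchanging $\Gamma$ and $\Gamma_1$ completes the proof. $\square$

We can now state the main result.

**Theorem 1 (Highest Resolvable Frequency)** *There are constants $c$ and $\omega_0$, depending only on $d,L,\varepsilon$, such that the following holds for all $\omega\ge\omega_0$ and $N\ge2m+2$.*

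1. *If $\varepsilon=1$ or $\varepsilon\ge2$, then for $0<t\le\psi(\omega)$,*
$$\sup_{\theta\in\mathcal M(\omega)}\mathbb P_\theta\Big(d_H(\operatorname{sp}\hat\Gamma,\operatorname{sp}\Gamma)>t^{1/d}\Big)\le c\,e^{-Nt^2/c}.$$

2. *For any $\varepsilon>0$ and any estimator $\hat\Lambda$ of the spectrum based on $U_1,\dots,U_N$,*
$$\sup_{\theta\in\mathcal M(\omega)}\mathbb P_\theta\Big(d_H(\hat\Lambda,\operatorname{sp}\Gamma)\ge\pi\Big)\ge\frac14\,e^{-cN\psi(\omega)^2}.$$

*In particular, let $\varepsilon=1$ or $\varepsilon\ge2$, and let $\omega=\omega(N)\ge\omega_0$. The spectrum can be estimated consistently, uniformly over $\mathcal M(\omega)$, if and only if $N\psi(\omega)^2\to\infty$.*

*Proof.* Let $c_1$ be a large constant. On the event $\eta\le t/c_1$, Proposition 6 applies, and so does Lemma 4 with $\zeta=c\eta$. Since $\operatorname{sp}\Gamma_1=\operatorname{sp}\hat\Gamma$, the error is at most $c(t/c_1)^{1/d}\le t^{1/d}$. Inequality (8) now gives part 1.

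For part 2, let $\omega\ge32$, and let $k$ attain the minimum defining $\psi(\omega/32)$. By (10), $1024k/\omega^2\le64/\omega$. Therefore

$$k\le\omega/16,\qquad\langle k\varepsilon\rangle+k/\omega^2\le\psi(\omega/32)\le1024\,\psi(\omega).$$

Take the planar models with drifts

$$\lambda=1+i\omega/4,\qquad\lambda'=\lambda+2\pi ik,$$

covariances $C=|\lambda|^2/\omega^2$ and $C'=|\lambda'|^2/\omega^2$, and noise $Q=2C$, $Q'=2C'$. Their extensions to dimension $d$ belong to $\mathcal M(\omega)$, and their spectra are at Hausdorff distance at least $2\pi$.

In the planar block, $F=F'$, $S=S'=2/\omega^2$ and $|G|=|G'|=e^{-\varepsilon}$. Moreover $\omega^2P=\bar\lambda/\lambda=2/\lambda-1$, and similarly for $P'$. Thus

$$|G-G'|\le2\pi\langle k\varepsilon\rangle,\qquad\omega^2|P-P'|=\frac{4\pi k}{|\lambda\lambda'|}\le\frac{64\pi k}{\omega^2}.$$

Proposition 2 gives

$$\tau\le\omega^2\sum_n\|K_n'-K_n\|\le c\,\psi(\omega).$$

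By (10), $\tau\le\tau_0$ once $\omega_0$ is large. An estimate with error less than $\pi$ decides correctly between the two models, so Lemma 3 proves part 2.

The last assertion follows from part 2, and from part 1 with $t=\min(\psi(\omega),N^{-1/4})$. $\square$

Recall that $\varepsilon$ is *badly approximable* if $\inf_{k\ge1}k\langle k\varepsilon\rangle>0$, as is every quadratic irrational. The *irrationality exponent* $\beta\in[2,\infty]$ of an irrational $\varepsilon$ is the supremum of the $s$ such that $\langle k\varepsilon\rangle<k^{1-s}$ for infinitely many $k$. It equals 2 for almost every $\varepsilon$.

**Corollary 1 (Power Law Criterion)** *Let $\varepsilon=1$ or $\varepsilon\ge2$, and let $\omega=N^a$ with $a>0$. Consider uniformly consistent estimation of the spectrum over $\mathcal M(\omega)$.*

1. *For rational $\varepsilon$, it is possible if and only if $a<1/4$.*
2. *For badly approximable $\varepsilon$, it is possible if and only if $a<1/2$.*
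3. *For irrational $\varepsilon$ with exponent $\beta$, it is possible if $a<a^*$ and impossible if $a>a^*$, where*
$$a^*=\frac{\beta}{4(\beta-1)}\qquad(a^*=1/4\text{ if }\beta=\infty).$$

*Proof.* If $\varepsilon=p/q$, then $\omega^{-2}\le\psi(\omega)\le q\omega^{-2}$. If $\langle k\varepsilon\rangle\ge b/k$ for all $k\ge1$, then $2\sqrt b/\omega\le\psi(\omega)\le2/\omega$. This proves the first two statements.

Let $a<a^*$. For $\beta=\infty$, use (10). Otherwise choose $s>\beta$ with $4a(s-1)<s$. For some $b\in(0,1]$ we have $\langle k\varepsilon\rangle\ge bk^{1-s}$ for all $k\ge1$. Separating $k\le\omega^{2/s}$ from $k>\omega^{2/s}$ gives $\psi(\omega)\ge b\,\omega^{-2(s-1)/s}$. Hence $N\psi(\omega)^2\to\infty$.

Let $a>a^*$, and choose $1<s<\beta$ with $4a(s-1)>s$. Infinitely many $k$ satisfy $\langle k\varepsilon\rangle<k^{1-s}$. For such $k$ and $N=\lceil k^{s/(2a)}\rceil$, we have $\psi(\omega)\le2k^{1-s}$. Along this subsequence $N\psi(\omega)^2\to0$. $\square$

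For a given window, the corollary tells us how to sub-sample. A step equal to the window length divided by $1+\sqrt2$ resolves frequencies up to $o(N^{1/2})$. By (10) and part 2 of Theorem 1, no fixed ratio improves on this order.

## 7 Speeds of Convergence for the Drift and Diffusion Matrices

Recovering the whole drift matrix also requires its eigenvectors. For $d\ge3$, the arithmetic of $\varepsilon$ has no effect on the order of this risk. We write $\asymp$ for equality up to factors depending only on $d,L,\varepsilon$.

**Theorem 2 (Minimax Speeds)** *Let $d\ge3$, and let $\varepsilon=1$ or $\varepsilon\ge2$. For $\omega\ge32$ and $N\ge2m+2$,*

$$\inf_{\tilde\Gamma}\sup_{\mathcal M(\omega)}E\|\tilde\Gamma-\Gamma\|\asymp\min\Big(\omega,\frac{\omega^2}{\sqrt N}\Big),\qquad\inf_{\tilde Q}\sup_{\mathcal M(\omega)}E\|\tilde Q-Q\|\asymp\min\Big(1,\frac{\omega}{\sqrt N}\Big).$$

*The infima are over all estimators, and $\hat\theta$ attains both orders.*

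*Proof.* Suppose $\eta\le\eta_0$. In the notation of Proposition 6,

$$R-I=(\Gamma_1^{-1}-B)\Gamma,\qquad\Gamma-\hat\Gamma=(R-I)\hat\Gamma.$$

By (9), $\|R-I\|\le c\omega\eta$. Using also the last term of (9), we get

$$\|\hat\Gamma-\Gamma\|\le c\omega^2\eta,\qquad\|\hat Q-Q\|\le c\omega\eta.$$

The two errors never exceed $2\omega$ and $L$, so these inequalities also hold when $\eta>\eta_0$. By (8), $E\eta\le c/\sqrt N$. This proves the upper bounds.

For the lower bounds, let $\theta$ be the extension of the planar model with drift $1+i\omega/4$ and $C=I$. Let $e_1,\dots,e_d$ be the coordinate vectors. For $0<\varphi\le1/2$, put $T=I+\varphi e_3e_1^\top$ and $\theta'=T\theta$. Then $C'=TT^\top$, $Q'=2TT^\top$, and

$$\Gamma'-\Gamma=-\frac{\varphi\omega}4\,e_3e_2^\top,\qquad\|Q'-Q\|\ge2\varphi.$$

Both models belong to $\mathcal M(\omega)$. Moreover,

$$\Gamma K_n'\Gamma^\top=(\Gamma TB)\,\Gamma K_n\Gamma^\top\,(\Gamma TB)^\top,\qquad\|\Gamma TB-I\|=\varphi\,|B^\top e_1|\le4\varphi/\omega.$$

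Proposition 3 gives $\tau\le c\varphi/\omega$. Take $\varphi=b\min(1,\omega/\sqrt N)$, with $b$ a small constant. Then $\tau\le\tau_0$ and $N\tau^2\le c$. By Lemma 3, under one of the two models any estimator misses by at least half their separation with probability at least $1/c$. $\square$

## 8 Conclusions and further research

Smoothing biases the estimators designed for direct data, but it also records information which direct samples lack. For $\varepsilon=\Delta$ or $\varepsilon\ge2\Delta$, the averages identify every nondegenerate stationary OU process. The largest resolvable frequency then grows with $N$, at an order between $N^{1/4}$ and $N^{1/2}$ which is fixed by the rational approximations of $\varepsilon/\Delta$.

Two ranges are not settled here. For $\Delta<\varepsilon<2\Delta$, Lemma 1 is unavailable, and we do not know whether every model is identified. For $\varepsilon<\Delta$, Proposition 4 rules out identification of all drifts, but its two models have the same spectrum. In both ranges we have only the lower bound of Theorem 1 for the frequencies.

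Our results assume an exactly rectangular window of known length and no measurement noise. Since averaging attenuates fast rotations, it would be useful to know how much noise the resolution limit tolerates.

## 9 Appendix: Moments of the Smoothed Process

We prove Proposition 2. By stationarity,

$$K_n=\int_{-\varepsilon}^{\varepsilon}(\varepsilon-|v|)\,r(n+v)\,dv.$$

If $r(h)$ is replaced by $e^{-h\Gamma}C$ for all real $h$, the integral becomes

$$F^n(G+G^{-1}-2I)B^2C=F^nM.$$

For $n\ge\varepsilon$ this replacement changes nothing. For $0\le n\le\varepsilon$, put $s=\varepsilon-n$. The negative arguments of $r$ contribute the correction

$$\int_0^s(s-w)\big(Ce^{-w\Gamma^\top}-e^{w\Gamma}C\big)dw.$$

Since $\int_0^s(s-w)e^{\pm w\Gamma}dw=B^2(e^{\pm s\Gamma}-I\mp s\Gamma)$, the correction equals

$$(e^{-s\Gamma}P)^\top-e^{s\Gamma}P+P-P^\top+sS.$$

Substituting $e^{-s\Gamma}=F^{-n}G$ gives $D_n$. $\square$
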